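# Existence and Nonexistence of Minimizers for Point Sampling in Multivariate BV-Type Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d\ge2$, point evaluation is continuous but not weak\*-continuous on the functions whose derivative of order $d$ is a finite measure. We study the recovery of such functions from finitely many samples, with the regularizer $\int\varphi(\mathrm D^df)$ and an arbitrary norm $\varphi$ on symmetric tensors. The data term is coercive and lower-semicontinuous, and it may include integral measurements supported away from the sampling sites.

We prove that all these problems have solutions if and only if the associated sharp Sobolev inequality has a compactly supported extremal. For the nuclear norm, we exhibit one in every dimension. For every strictly convex norm, existence fails with point samples alone: if the sites are dense enough around one of them, then the least-squares problem has no solution for an open set of data. Finally, we determine the isotropic norms that guarantee existence in dimensions 2 and 3. Among the planar Hessian–Schatten total variations, only the one with $p=1$ does.

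*Keywords:* variational inverse problems, bounded variation, Hessian–Schatten total variation, sharp Sobolev inequalities, nuclear norm.

## 1. Introduction

Regularizers that measure a derivative in the total-variation norm are used in imaging [12], nonparametric regression [11], and surface reconstruction [9]. Their standard theory [5, 6, 17] gives minimizers when the measurements are weak\*-continuous.

Whether this covers point samples depends on the order of the derivative. In dimension $d$, point evaluation is weak\*-continuous for orders above $d$ and unbounded for orders below $d$. At order $d$, it is only continuous. Guillemet and Unser [10] analyzed this critical case for $d=1$. They showed that minimizers still exist, provided that the other measurements are supported away from the samples.

We ask when their existence theorem holds for $d\ge2$. The question involves a choice that is absent on the line, because $\mathrm D^df$ is now a tensor and must be measured in some norm. We show that this choice decides the answer.

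### 1.1 Contributions

Let $d\ge2$, let $\varphi$ be a norm on symmetric $d$-tensors, and write $\mathrm{TV}_\varphi(f)=\int\varphi(\mathrm D^df)$. Let $c_\varphi$ be the best constant in
$$c_\varphi|w(0)|\le\mathrm{TV}_\varphi(w),\qquad w\text{ compactly supported}.\tag{1}$$
An *optimal spike* is a compactly supported $w$ with $w(0)=1$ for which equality holds. We minimize $\lambda\mathrm{TV}_\varphi$ plus a coercive, lower-semicontinuous data term. The measurements are point samples, possibly with integral measurements supported away from the sites.

(i) **Existence Criterion.** All such problems have solutions if and only if $\varphi$ has an optimal spike (Theorem 4).

(ii) **Existence for the Nuclear Norm.** In every dimension, $(1-|x|)_+^d$ is an optimal spike for the nuclear norm (Theorem 2). For this norm, solutions therefore always exist.

(iii) **Nonexistence for Strictly Convex Norms.** For an open and dense set of norms, which contains all strictly convex ones, existence fails with point samples alone (Theorems 3 and 5). If the sites are dense enough in an annulus around one of them, then the unit impulse has no minimal interpolant. Moreover, for every $\lambda>0$, the least-squares problem has no solution for a nonempty open set of data.

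(iv) **Classification of Isotropic Norms.** For $d\in\{2,3\}$, one explicit identity characterizes the isotropic norms that have an optimal spike (Theorem 1). In the plane, it reads $\varphi(\mathrm{diag}(1,-1))=2\varphi(\mathrm{diag}(1,0))$. For $d\ge4$, we prove only that the identity is necessary.

### 1.2 Related Work

- **Sampling with the Hessian–Schatten Total Variation.** The closest work is that of Ambrosio, Brena, and Conti [2], which builds on [1]. For $d=2$, they minimize the Schatten-$p$ variation plus $\mu$ times the $\ell_1$ misfit. They prove existence for $\mu\le2^{1+1/p}\pi$ and, when $p=1$, for all $\mu$, including exact interpolation. The sufficiency half of our criterion follows their idea of repairing the samples with small cones. We show that their threshold is sharp for every $p>1$.

- **Sharp Sobolev Inequalities.** Shafrir [16] computed $c_\varphi$ for the Frobenius norm in every dimension and showed that it is not attained in $W^{d,1}$. Our identity (7) is a form of his observation that $\log|x|$ is a fundamental solution. Proposition 1 is a concentration estimate in the spirit of Lions [13], and (10) is an inequality with remainder in the spirit of Brezis and Lieb [7]. Nonattainment in (1) does not by itself give (iii), since finitely many samples do not confine the support of a function.

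## 2. Mathematical Background

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is nonempty, open, and connected. We write $B_r$ for the open ball of radius $r$ at the origin, $S$ for the unit sphere, $|S|$ for its area, and $\mathcal P$ for the polynomials of degree less than $d$.

### 2.1 Norms on Symmetric Tensors

A symmetric $d$-tensor $A$ on $\mathbb R^d$ is determined by its form $A[v]=\langle A,v^{\otimes d}\rangle$. Its Frobenius norm is $|A|$, and its spectral norm is $\|A\|_{\rm sp}=\max_{v\in S}|A[v]|$. The *nuclear norm* $\|\cdot\|_*$ is the dual of the spectral norm. For $d=2$, these are the Schatten norms with $p=2,\infty,1$. We use Banach's theorem [4], which states that
$$|\langle A,v_1\otimes\dots\otimes v_d\rangle|\le\|A\|_{\rm sp}\qquad\text{for symmetric }A\text{ and }v_1,\dots,v_d\in S.\tag{2}$$

The dual of a norm $\varphi$ is denoted by $\varphi^\circ$. We call $\varphi$ *isotropic* if it is invariant under $O(d)$. We call it *strictly convex* if $\varphi(A+B)=\varphi(A)+\varphi(B)$ implies that $A$ and $B$ are nonnegative multiples of one tensor. Norms converge if they converge uniformly on bounded sets.

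### 2.2 Native Space

Let $\mathrm{BV}^d(\Omega)$ be the space of $f\in L^1_{\rm loc}(\Omega)$ for which $\mathrm D^df$ is a finite measure. We denote by $\varphi(\mathrm D^df)$ its variation measure with respect to $\varphi$, and set
$$\mathrm{TV}_\varphi(f;U)=\varphi(\mathrm D^df)(U),\qquad\mathrm{TV}_\varphi(f)=\mathrm{TV}_\varphi(f;\Omega).$$
The density of the absolutely continuous part of $\mathrm D^jf$ is $\nabla^jf$. We use the following standard facts [3, 8, 15].

- Every $f\in\mathrm{BV}^d(\Omega)$ has a continuous representative, lies in $W^{d-1,1}_{\rm loc}$, and has $\nabla f\in L^d_{\rm loc}$. The measure $\mathrm D^df$ has no atoms.
- If $U\Subset\Omega$ is a connected Lipschitz domain, then some $P\in\mathcal P$ satisfies
$$\|f-P\|_{L^\infty(U)}+\|f-P\|_{W^{d-1,1}(U)}\le C_U\mathrm{TV}_\varphi(f;U).\tag{3}$$
- A sequence that is bounded in $L^1_{\rm loc}$ and in $\mathrm{TV}_\varphi$ has a subsequence that converges in $W^{d-1,1}_{\rm loc}$.
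- Let $\chi\in C_c(\Omega)$ be nonnegative. The map $f\mapsto\int\chi\,\mathrm d\varphi(\mathrm D^df)$ is lower-semicontinuous in $L^1_{\rm loc}$ and continuous along mollifications. For open $U$, $\mathrm{TV}_\varphi(\cdot;U)$ is also lower-semicontinuous.

For smooth $\chi$, we write the Leibniz rule as
$$\mathrm D^d(\chi f)=\chi\mathrm D^df+R_\chi f.$$
The remainder $R_\chi f$ involves only derivatives of $f$ of order less than $d$ and vanishes outside $\operatorname{supp}\nabla\chi$.

## 3. Sampling

**Definition 1.** The *spike constant* of $\varphi$ is
$$c_\varphi=\inf\{\mathrm{TV}_\varphi(w):w\in C_c^\infty(\mathbb R^d),\ w(0)=1\}.$$
An *optimal spike* is a compactly supported $w\in\mathrm{BV}^d(\mathbb R^d)$ with $w(0)=1$ and $\mathrm{TV}_\varphi(w)=c_\varphi$.

We have $c_\varphi>0$, because $|w(0)|\le\|\partial_1\cdots\partial_dw\|_{L^1}$. By mollification, (1) holds for all compactly supported $w\in\mathrm{BV}^d(\mathbb R^d)$.

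The functional $\mathrm{TV}_\varphi$ is invariant under dilations. A spike can thus shrink to a point at constant cost, which is why sampling is not weak\*-continuous. Proposition 1 gives the exact cost of this discontinuity.

**Proposition 1.** *Let $x_1,\dots,x_M\in\Omega$ be distinct, $f\in\mathrm{BV}^d(\Omega)$, and $\mathbf a\in\mathbb R^M$. If $f_n\in\mathrm{BV}^d(\Omega)$, $f_n\to f$ in $L^1_{\rm loc}$, and $f_n(x_m)\to f(x_m)+a_m$ for all $m$, then*
$$\liminf_n\mathrm{TV}_\varphi(f_n)\ge\mathrm{TV}_\varphi(f)+c_\varphi\|\mathbf a\|_1.\tag{4}$$
*The right-hand side is the limit of $\mathrm{TV}_\varphi(f_n)$ for some such sequence, with $f_n(x_m)=f(x_m)+a_m$ and $f_n=f$ outside balls that shrink to the sites.*

**Proof of Proposition 1.** We may assume that $\mathrm{TV}_\varphi(f_n)$ is bounded, so that $f_n\to f$ in $W^{d-1,1}_{\rm loc}$. Take disjoint balls $U_m\Subset\Omega$ centered at $x_m$, and $\chi_m\in C_c^\infty(U_m;[0,1])$ with $\chi_m(x_m)=1$. Inequality (1), applied to $\chi_m(f_n-f)$, yields
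$$c_\varphi|f_n(x_m)-f(x_m)|\le\mathrm{TV}_\varphi(f_n;U_m)+\mathrm{TV}_\varphi(f;U_m)+o(1).$$
We sum over $m$ and use lower semicontinuity on $\Omega\setminus\bigcup_m\overline U_m$. This gives (4) up to the error $2\sum_m\mathrm{TV}_\varphi(f;\overline U_m)$. The error vanishes as the balls shrink, because $\mathrm D^df$ has no atoms.

For the last claim, let $(w_n)$ be a minimizing sequence in Definition 1. Take $f_n=f+\sum_ma_mw_n((\cdot-x_m)/r_n)$, with $r_n\to0$ fast enough. ∎

We also need the dual form of (1).

**Definition 2.** A *calibration* of $\varphi$ is a measurable tensor field $\sigma$ that is homogeneous of degree $0$, has $\varphi^\circ(\sigma)\le1$ almost everywhere, and satisfies
$$\int\langle\sigma,\mathrm D^dw\rangle\,\mathrm dx=c_\varphi w(0)\qquad\text{for all }w\in C_c^\infty(\mathbb R^d).$$

**Proposition 2.** *Every norm has a calibration.*

**Proof of Proposition 2.** By (1), the functional $\mathrm D^dw\mapsto c_\varphi w(0)$ has norm at most $1$ on a subspace of $L^1$, normed by $\int\varphi(\cdot)$. By the Hahn–Banach theorem, some field has all the required properties except homogeneity. These fields form a convex, weak\*-compact subset of $L^\infty$, which the commuting maps $\sigma\mapsto\sigma(t\,\cdot)$, $t>0$, preserve. The Markov–Kakutani theorem gives a common fixed point. ∎

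For a calibration $\sigma$ and a nonnegative $\chi\in C_c^\infty(\Omega)$, define
$$\mathcal B_\sigma(f,\chi)=c_\varphi(\chi f)(0)-\int\langle\sigma,R_\chi f\rangle\,\mathrm dx.$$
For smooth $f$, this equals $\int\chi\langle\sigma,\mathrm D^df\rangle$. By mollification,
$$\mathcal B_\sigma(f,\chi)\le\int\chi\,\mathrm d\varphi(\mathrm D^df)\qquad\text{for all }f\in\mathrm{BV}^d_{\rm loc}(\Omega).\tag{5}$$

## 4. Optimal Spikes

### 4.1 Isotropic Norms

Fix $e\in S$. For $v\in\mathbb R^d$, write $z=v\cdot e$ and $\rho=|v-ze|$. We define two tensors by
$$A_e[v]=(-z)^d,\qquad T_e[v]=\operatorname{Re}(-z+\mathrm i\rho)^d=\sum_{0\le2k\le d}(-1)^{d+k}\binom d{2k}z^{d-2k}\rho^{2k}.\tag{6}$$
On $S$, the form $T_e$ is the Chebyshev polynomial of degree $d$ in $-z$, so that $\|T_e\|_{\rm sp}=1$. Since $\log|e+v|=\operatorname{Re}\log(1+z+\mathrm i\rho)$, the $d$th derivative of $-\log|x|$ at $e$ is $(d-1)!\,T_e$.

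Let $w=U(|x|)\in\mathrm{BV}^d(\mathbb R^d)$ be compactly supported. The tensor $\mathrm D^dw(re)$ is a linear differential expression in $U$. Hence, $\mu_w=r^{d-1}\mathrm D^dw(re)\,\mathrm dr$ is a tensor-valued measure on $(0,\infty)$. For isotropic $\varphi$, we have $\mathrm{TV}_\varphi(w)=|S|\int\mathrm d\varphi(\mu_w)$.

**Proposition 3.** *For such $w$ and for $s>0$,*
$$\int\mathrm d\mu_w=(d-1)!\,w(0)\,T_e,\tag{7}$$
$$\int r^s\,\mathrm d\mu_w=a_s\,(\mathrm D^d|x|^{-s})(e),\qquad a_s=\int_0^\infty U(t)t^{s-1}\mathrm dt.\tag{8}$$
*If $\varphi$ is isotropic, then $c_\varphi=|S|\,(d-1)!\,\varphi(T_e)$.*

**Proof of Proposition 3.** For smooth $w$, we differentiate $d$ times at $x=e$ the identities
$$\int_0^\infty\big(w(tx)-w(te)\big)\frac{\mathrm dt}t=-w(0)\log|x|,\qquad\int_0^\infty w(tx)t^{s-1}\mathrm dt=a_s|x|^{-s}.$$
The general case follows by mollification, because $\mathrm D^dw$ has no atom at $0$.

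Let $\varphi$ be isotropic. Averaging over $O(d)$ preserves $w(0)$ and does not increase $\mathrm{TV}_\varphi(w)$. Thus, (7) gives the lower bound on $c_\varphi$.

For the upper bound, let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $(-\infty,0]$ and $\eta=1$ on $[1,\infty)$. Set $w_n=\eta(-n^{-1}\log|x|)$. For $-n<\log r<0$,
$$r^d\mathrm D^dw_n(re)=\frac{(d-1)!}n\,\eta'(-n^{-1}\log r)\,T_e+O(n^{-2}),$$
and this derivative vanishes for other $r$. Integration against $\mathrm dr/r$ gives $\mathrm{TV}_\varphi(w_n)=|S|(d-1)!\varphi(T_e)+O(1/n)$. ∎

**Theorem 1.** *Let $\varphi$ be isotropic. If $\varphi$ has an optimal spike, then*
$$\varphi(T_e-\epsilon A_e)=\varphi(T_e)-\epsilon\varphi(A_e)\qquad\text{for some }\epsilon>0.\tag{9}$$
*For $d\in\{2,3\}$, the converse holds. For $d=2$, (9) is equivalent to $\varphi(\mathrm{diag}(1,-1))=2\varphi(\mathrm{diag}(1,0))$.*

**Proof of Theorem 1.**

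**Necessity.** By averaging, we may take the optimal spike $w$ to be radial. Choose $L$ with $\varphi^\circ(L)=1$ and $\langle L,T_e\rangle=\varphi(T_e)$. The set $K=\{B:\varphi(B)=\langle L,B\rangle\}$ is a closed convex cone. By (7) and optimality, $\int\mathrm d\varphi(\mu_w)=\langle L,\int\mathrm d\mu_w\rangle$. Therefore, $\mu_w$ takes its values in $K$.

It follows that the moments (8) lie in $K$ and are nonzero. Since $a_s$ is continuous and $sa_s\to1$ as $s\to0$, we have $a_s>0$ for all $s>0$. Moreover, $s^{-d}(\mathrm D^d|x|^{-s})(e)\to A_e$ as $s\to\infty$.

Hence, $A_e$ lies in $K$ and in the finite-dimensional space $\{\int g\,\mathrm d\mu_w:g\text{ bounded}\}$. Choose a bounded $g$ with $\int g\,\mathrm d\mu_w=(d-1)!A_e$. For small $\epsilon>0$,
$$(d-1)!\,(T_e-\epsilon A_e)=\int(1-\epsilon g)\,\mathrm d\mu_w\in K.$$
Since $\varphi$ is linear on $K$, this gives (9).

**Sufficiency.** By convexity, (9) persists when $\epsilon$ decreases, so we take $\epsilon<1$. Let $w=0$ outside $B_1$ and, in $B_1$, let
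$$w=1-|x|^\epsilon\quad(d=2),\qquad w=1-|x|^\epsilon-\tfrac\epsilon2(1-|x|^2)\quad(d=3).$$
Then, $w\in\mathrm{BV}^d(\mathbb R^d)$ and $w(0)>0$. On $(0,1)$, the density of $\mu_w$ is $\epsilon(2-\epsilon)^{d-2}r^{\epsilon-1}(T_e-\epsilon A_e)$. At $r=1$, $\mu_w$ has the atom $\epsilon(2-\epsilon)^{d-2}A_e$. By (9), $\int\mathrm d\varphi(\mu_w)=\varphi(\int\mathrm d\mu_w)$. Proposition 3 shows that $w/w(0)$ is an optimal spike.

**The Plane.** In a frame that starts with $e$, we have $T_e=\mathrm{diag}(1,-1)$ and $A_e=\mathrm{diag}(1,0)$. Averaging a matrix $B$ with its reflection removes its off-diagonal entries. Averaging $\mathrm{diag}(a,b)$ with $\mathrm{diag}(-b,-a)$ gives $\frac{a-b}2T_e$. Therefore,
$$\varphi(B)\ge\tfrac12\varphi(T_e)\,|\langle T_e,B\rangle|.\tag{9$'$}$$
With $B=T_e-\epsilon A_e$, condition (9) then implies $\varphi(T_e)\ge2\varphi(A_e)$. The reverse inequality is the triangle inequality. Conversely, if $\varphi(T_e)=2\varphi(A_e)$, then (9) holds with $\epsilon=1$. ∎

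The spectral norm violates (9) in every dimension. Indeed, at a unit vector with $z=-\cos(\pi/d)$, the form $T_e-\epsilon A_e$ is at most $-1$.

### 4.2 The Nuclear Norm

The unit ball of the nuclear norm has a large face in the direction of $T_e$. We find a function whose derivative stays in the cone over that face.

**Theorem 2.** *For every $d\ge2$, the function $(1-|x|)_+^d$ is an optimal spike for the nuclear norm. The spike constant is $|S|\,(d-1)!\,|T_e|^2$, which equals $4\pi$ for $d=2$ and $56\pi$ for $d=3$.*

**Proof of Theorem 2.**

**The Face.** Since $\|T_e\|_{\rm sp}=1$, the set $K=\{B:\|B\|_*=\langle T_e,B\rangle\}$ is a closed convex cone. Let $\omega\in S$ be orthogonal to $e$, and let $B_{k,\omega}$ be the symmetrization of
$$(-1)^k(-e)^{\otimes(d-2k)}\otimes\omega^{\otimes2k}.$$
By (2), $\|B_{k,\omega}\|_*\le1$. Comparing coefficients in $T_e[-Xe+Y\omega]=\operatorname{Re}(X+\mathrm iY)^d$ gives $\langle T_e,B_{k,\omega}\rangle=1$. Thus, $B_{k,\omega}\in K$.

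The average of $B_{k,\omega}[v]$ over $\omega$ is a positive multiple of $(-1)^{d+k}z^{d-2k}\rho^{2k}$. Consequently, $K$ contains every tensor whose form is
$$\sum_k(-1)^{d+k}\alpha_kz^{d-2k}\rho^{2k},\qquad\alpha_k\ge0.$$
In particular, $T_e\in K$ and $\|T_e\|_*=|T_e|^2$.

**The Spike.** The function $w=(1-|x|)_+^d$ lies in $W^{d,1}(\mathbb R^d)$. Set $U(r)=(1-r)^d$ and $\Lambda=r^{-1}\,\mathrm d/\mathrm dr$. The Taylor expansion of $U\big(\sqrt{(r+z)^2+\rho^2}\big)$ gives, for $0<r<1$,
$$\mathrm D^dw(re)[v]=d!\sum_k\frac{(\Lambda^kU)^{(d-2k)}(r)}{2^kk!\,(d-2k)!}\,z^{d-2k}\rho^{2k}.$$
The nonnegative combinations of the functions $r^{-a}(1-r)^b$, with integers $a,b\ge0$, are stable under $-\mathrm d/\mathrm dr$ and under $-\Lambda$. Hence, $(-1)^{d+k}(\Lambda^kU)^{(d-2k)}\ge0$, and $\mathrm D^dw(re)\in K$. By (7),
$$\mathrm{TV}_{\|\cdot\|_*}(w)=|S|\,\Big\langle T_e,\int\mathrm d\mu_w\Big\rangle=|S|\,(d-1)!\,|T_e|^2.$$
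This is the spike constant, by Proposition 3. The stated values follow from $|T_e|^2=2$ for $d=2$ and $|T_e|^2=7$ for $d=3$. ∎

Optimal spikes also exist for the anisotropic norm that is used in $L^1$ surface reconstruction [9].

**Proposition 4.** *For $d=2$ and $\varphi(B)=|B_{11}|+2|B_{12}|+|B_{22}|$, the function $(1-|x_1|)_+(1-|x_2|)_+$ is an optimal spike, and $c_\varphi=16$.*

**Proof of Proposition 4.** For $w\in C_c^\infty$, we have $\int\operatorname{sign}(x_1x_2)\,2\partial_{12}w=8w(0)$. A rotation by $\pi/4$ gives $\int\operatorname{sign}(x_1^2-x_2^2)(\partial_{11}w-\partial_{22}w)=8w(0)$. Thus, $c_\varphi\ge16$. The stated function has variation $4+8+4$. ∎

### 4.3 Strictly Convex Norms

Nonexistence with point samples alone will follow from a quantitative form of the absence of optimal spikes.

**Definition 3.** A norm $\varphi$ has a *gap* if there exist $s>0$ and $\gamma\in(0,1]$ such that
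$$c_\varphi|w(0)|\le\int(1-\gamma|x|^s)\,\mathrm d\varphi(\mathrm D^dw)\tag{10}$$
for all $w\in\mathrm{BV}^d(\mathbb R^d)$ with compact support in $B_1$.

The proof of Theorem 3 is given in Appendix A.1.

**Theorem 3.**

1. *For $d\ge2$, every strictly convex norm has a neighborhood in which all norms have a gap.*
2. *For $d=2$, every isotropic norm with $\varphi(\mathrm{diag}(1,-1))<2\varphi(\mathrm{diag}(1,0))$ has a gap.*

Item 1 assumes neither isotropy nor smoothness. Since $\varphi+\epsilon|\cdot|$ is strictly convex for every $\epsilon>0$, the norms with a gap contain an open and dense set.

## 5. Solvability of the Optimization Problems

### 5.1 Definitions and Assumptions

For $\lambda>0$, we consider the problem
$$\min_{f\in\mathrm{BV}^d(\Omega)}\mathcal J(f),\qquad\mathcal J(f)=E(\mathbf Hf)+\lambda\mathrm{TV}_\varphi(f),\tag{11}$$
where $\mathbf Hf=(f(x_1),\dots,f(x_M),\nu_1(f),\dots,\nu_{\tilde M}(f))$ and $\tilde M\ge0$.

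*Assumption 1.* The sites $x_1,\dots,x_M\in\Omega$ are distinct.

*Assumption 2.* Each $\nu_m$ has the form $f\mapsto\sum_{j<d}\int\langle g_j,\mathrm D^jf\rangle\,\mathrm dx$. The fields $g_j$ are bounded, with compact support in $\Omega\setminus\{x_1,\dots,x_M\}$.

*Assumption 3.* The data term $E:\mathbb R^{M+\tilde M}\to[0,\infty]$ is lower-semicontinuous and coercive, and $\mathcal J\not\equiv\infty$.

Assumption 2 is the counterpart of the continuity and support conditions of [10]. Assumption 3 covers *least squares*, where $E(\mathbf z)=\frac12\|\mathbf y-\mathbf z\|_2^2$. It also covers *interpolation*, where $E$ is $0$ at $\mathbf y$ and $\infty$ elsewhere. We define the relaxed functional
$$\overline{\mathcal J}(f)=\min_{\mathbf a\in\mathbb R^M}\Big(E\big(\mathbf Hf+(\mathbf a,\mathbf 0)\big)+\lambda c_\varphi\|\mathbf a\|_1\Big)+\lambda\mathrm{TV}_\varphi(f).$$
For least squares, it replaces the quadratic loss on each sample by the Huber loss with threshold $\lambda c_\varphi$.

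### 5.2 General Measurements

The proof of Theorem 4 is given in Appendix A.2.

**Theorem 4.** *Under Assumptions 1 to 3, $\overline{\mathcal J}$ attains its minimum, which equals $\inf\mathcal J$. Moreover, for every $\Omega$ and every norm $\varphi$, the following are equivalent.*

1. *Every problem (11) that satisfies Assumptions 1 to 3 has a solution.*
2. *Every such least-squares problem with $M=\tilde M=1$ has a solution.*
3. *The norm $\varphi$ has an optimal spike.*

By Section 4, solutions always exist for the nuclear norm in every dimension, and for the entrywise $\ell_1$ norm in the plane. They can fail to exist for the spectral norm in every dimension.

### 5.3 Point Samples Only

The unsolvable problem behind Theorem 4 uses one specially designed integral measurement. For norms with a gap, ordinary samples suffice. We write $\mathbf e_1=(1,0,\dots,0)$. The proof of Theorem 5 is given in Appendix A.3.

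**Theorem 5.** *Let $\varphi$ have a gap. There exists $h>0$, which depends only on $\varphi$, with the following property. Let $\tilde M=0$ and $x_1+\overline B_R\subset\Omega$. Suppose that every point of the annulus $\{R/2\le|x-x_1|\le R\}$ is within distance $hR$ of one of the sites $x_2,\dots,x_M$. Then, the following hold.*

1. *The interpolation problem with $\mathbf y=\mathbf e_1$ has no solution.*
2. *The problem with $E(\mathbf z)=\|\mathbf z-\mathbf e_1\|_1$ has no solution if $\lambda c_\varphi<1$.*
3. *For every $\lambda>0$, there is a nonempty open set of $\mathbf y\in\mathbb R^M$ for which the least-squares problem has no solution.*

For instance, the theorem applies to the Frobenius norm with $\Omega=\mathbb R^d$, $x_1=0$, and the sites $\{-n,\dots,n\}^d$, for all large $n$. In the plane, the isotropic case is now complete.

**Corollary 1.** *Let $d=2$, let $\tilde M=0$, and let $\varphi$ be isotropic. If $\varphi(\mathrm{diag}(1,-1))=2\varphi(\mathrm{diag}(1,0))$, then every problem (11) that satisfies Assumptions 1 and 3 has a solution. Otherwise, Theorem 5 applies.*

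*In particular, for the Schatten norm with $1<p\le\infty$, the $\ell_1$-misfit problem is solvable for all sites and data if and only if $1/\lambda\le2^{1+1/p}\pi$.*

**Proof of Corollary 1.** The alternative follows from Theorems 1, 3, and 4. For the Schatten norm, $\varphi(T_e)=2^{1/p}$, so that $c_\varphi=2^{1+1/p}\pi$. If $\lambda c_\varphi\ge1$, then $\overline{\mathcal J}=\mathcal J$ for the $\ell_1$ misfit, and a solution exists, as was known from [2]. If $\lambda c_\varphi<1$, then Item 2 of Theorem 5 applies. ∎

We leave two questions open. The first is whether exact interpolation can also fail on an open set of data. The second is whether point samples alone produce an unsolvable problem for a norm with neither a gap nor an optimal spike.

## Appendix A. Proofs

### A.1 Proofs of Section 4.3

**Proof of Theorem 3.**

**Step 1.** We reduce (10) to a problem on the sphere. For a calibration $\sigma$ and $s>0$, let
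$$\kappa_s(\varphi,\sigma)=\sup\Big\{\int_S\langle\sigma,\mathrm D^dW\rangle:\int_S\varphi(\mathrm D^dW)=1\Big\}\in[0,1],$$
where $W$ ranges over the smooth functions on $\mathbb R^d\setminus\{0\}$ that are homogeneous of degree $-s$. We claim that $\kappa_s<1$ implies (10), with $\gamma=1-\kappa_s$.

For $w\in C_c^\infty(B_1)$, set $W(x)=\int_0^\infty w(tx)t^{s-1}\mathrm dt$. This function is homogeneous of degree $-s$, and $\mathrm D^dW(x)=\int_0^\infty\mathrm D^dw(tx)t^{s+d-1}\mathrm dt$. Because $\sigma$ is homogeneous,
$$\int|x|^s\langle\sigma,\mathrm D^dw\rangle=\int_S\langle\sigma,\mathrm D^dW\rangle\le\kappa_s\int_S\varphi(\mathrm D^dW)\le\kappa_s\int|x|^s\varphi(\mathrm D^dw).$$
We add the inequality $\int(1-|x|^s)\langle\sigma,\mathrm D^dw\rangle\le\int(1-|x|^s)\varphi(\mathrm D^dw)$ and use Definition 2. Applied to $\pm w$, this gives (10) for smooth $w$. Mollification gives the general case.

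**Step 2.** We prove Item 2. The field $\sigma(x)=\frac12\varphi(T_e)T_{x/|x|}$ has $\varphi^\circ(\sigma)\le1$ by (9′). The integral $\int\langle\sigma,\mathrm D^2w\rangle$ is unchanged when $w$ is averaged over rotations. Thus, Proposition 3 shows that $\sigma$ is a calibration.

The same averaging reduces the supremum in $\kappa_s$ to multiples of $|x|^{-s}$, whose Hessian at $e$ is $s\,\mathrm{diag}(s+1,-1)$. Hence, as $s\to\infty$,
$$\kappa_s=\frac{(s+2)\,\varphi(T_e)}{2\varphi(\mathrm{diag}(s+1,-1))}\longrightarrow\frac{\varphi(T_e)}{2\varphi(A_e)}<1.$$

**Step 3.** We turn to Item 1. Suppose that $\varphi$ is strictly convex and is the limit of norms $\varphi_n$ without a gap. Let $\sigma_n$ be a calibration of $\varphi_n$. By Step 1, $\kappa_s(\varphi_n,\sigma_n)=1$ for all $s$ and $n$. Along a subsequence, $\sigma_n$ converges weak\* to a field $\sigma$. Since $c_{\varphi_n}\to c_\varphi$, this field is a calibration of $\varphi$.

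We claim that, for every $s>0$, there is a nonzero $W_s\in\mathrm{BV}^d_{\rm loc}(\mathbb R^d\setminus\{0\})$, homogeneous of degree $-s$, such that
$$\int\chi\,\mathrm d\varphi(\mathrm D^dW_s)=\mathcal B_\sigma(W_s,\chi)\qquad\text{for all }0\le\chi\in C_c^\infty(\mathbb R^d\setminus\{0\}).\tag{12}$$

To see this, choose smooth $V_n$, homogeneous of degree $-s$, with $\int_S\varphi_n(\mathrm D^dV_n)=1$ and $\int_S\langle\sigma_n,\mathrm D^dV_n\rangle\to1$. Every $V$ that is homogeneous of degree $-s$ satisfies Euler's identity
$$(x\cdot\nabla)\mathrm D^jV=-(s+j)\mathrm D^jV.\tag{13}$$
It bounds all lower derivatives of $V_n$ by $\mathrm D^dV_n$. A subsequence of $(V_n)$ therefore converges in $W^{d-1,1}_{\rm loc}(\mathbb R^d\setminus\{0\})$ to some $W_s$.

The function $\varphi_n(\mathrm D^dV_n)-\langle\sigma_n,\mathrm D^dV_n\rangle$ is nonnegative and homogeneous, and its integral over $S$ tends to $0$. Also, $R_\chi V_n\to R_\chi W_s$ in $L^1$. Thus,
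$$\lim_n\int\chi\,\varphi_n(\mathrm D^dV_n)=\lim_n\mathcal B_{\sigma_n}(V_n,\chi)=\mathcal B_\sigma(W_s,\chi).$$
Lower semicontinuity and (5) give (12). For radial $\chi\neq0$, the left-hand side is a positive constant. Hence, $W_s\ne0$.

**Step 4.** We compare two exponents. The sets $\{W_s\ne0\}$ are nonempty and open, and there are uncountably many exponents. Two of these sets, with exponents $s\ne t$, must intersect. Let $O$ be a connected component of their intersection.

Since $\mathcal B_\sigma$ is linear in its first argument, (5) and (12) imply the equality of measures
$$\varphi(\mathrm D^d(W_s+W_t))=\varphi(\mathrm D^dW_s)+\varphi(\mathrm D^dW_t).$$
By strict convexity, $\nabla^dW_s$ and $\nabla^dW_t$ are proportional almost everywhere.

By (13), contracting $\nabla^dW_s$ with $d-j$ copies of $x$ gives $(-1)^{d-j}\prod_{i=j}^{d-1}(s+i)\,\nabla^jW_s$. For $j=0$, this does not vanish in $O$. We divide the cases $j=1,2$ by the case $j=0$ and obtain, almost everywhere in $O$,
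$$\frac{\nabla W_s}{sW_s}=\frac{\nabla W_t}{tW_t},\qquad\frac{\nabla^2W_s}{s(s+1)W_s}=\frac{\nabla^2W_t}{t(t+1)W_t}.\tag{14}$$

Let $N=|W_s|^{-1/s}$, which is positive and homogeneous of degree $1$ on $O$. The first identity in (14) gives $|W_t|=CN^{-t}$, with $C>0$. By the chain rule,
$$\frac{\nabla^2W_s}{s(s+1)W_s}=\frac{\nabla N\otimes\nabla N}{N^2}-\frac{\nabla^2N}{(s+1)N},\tag{15}$$
and the same holds with $t$ in place of $s$. Since $s\ne t$, the second identity in (14) forces $\nabla^2N=0$ almost everywhere in $O$.

**Step 5.** We show that $N$ is affine on $O$. For $d\ge3$, we have $W_s\in W^{2,1}_{\rm loc}$ and $\nabla W_s\in L^2_{\rm loc}$. Hence, $N\in W^{2,1}_{\rm loc}(O)$, and the claim follows from Step 4.

For $d=2$, we must exclude a singular part of $\mathrm D^2W_s$ in $O$. Write $W_s=r^{-s}g(\theta)$, where $g$ is Lipschitz and $g''$ is a measure. In the polar frame $(e_r,e_\theta)$ and at $r=1$,
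$$\mathrm D^2W_s=\begin{pmatrix}s(s+1)g&-(s+1)g'\\-(s+1)g'&g''-sg\end{pmatrix},\qquad\sigma=\begin{pmatrix}a&\tau\\\tau&b\end{pmatrix}.$$
Testing Definition 2 with $w=u(r)k(\theta)$, where $u\in C_c^\infty(0,\infty)$, gives $\int(bk''-2\tau k')\,\mathrm d\theta=0$. Thus, $b'+2\tau$ is constant and $b$ is Lipschitz.

The product $\langle\sigma,\mathrm D^2W_s\rangle$ is therefore a well-defined measure on the circle. Mollification of $g$ shows that it represents $\mathcal B_\sigma(W_s,\cdot)$. By (12),
$$\varphi(\mathrm D^2W_s)=\langle\sigma,\mathrm D^2W_s\rangle\quad\text{as measures on the circle}.\tag{16}$$

Suppose that $g''$ has a singular part in the arc $O\cap S$. The singular part of (16) gives an angle $\theta_0$ in this arc and a sign such that $\pm b(\theta_0)=\varphi(B)$, where $B=\pm e_{\theta_0}\otimes e_{\theta_0}$.

Choose $\theta_j\to\theta_0$ outside a null set, so that $\varphi^\circ(\sigma)\le1$ and $\langle\sigma,\nabla^2W_s\rangle=\varphi(\nabla^2W_s)$ at each $\theta_j$. By (15) and Step 4, the matrices $\nabla^2W_s(\theta_j)$ are bounded. Along a subsequence, they converge to some $B'$, and $\sigma(\theta_j)$ converges to some $L$.

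Then, $\varphi^\circ(L)\le1$ and $\langle L,B'\rangle=\varphi(B')$. The continuity of $b$ gives $\langle L,B\rangle=\varphi(B)$. Hence, $\varphi(B+B')=\varphi(B)+\varphi(B')$. However, the radial entry of $B'$ is $s(s+1)g(\theta_0)\ne0$, whereas $B$ is nonzero with radial entry $0$. This contradicts strict convexity. So $g''$ has no singular part in $O\cap S$, and $N$ is affine on $O$.

**Step 6.** We conclude. Since $N$ is affine, $|W_s|=N^{-s}$ and $|W_t|=CN^{-t}$ are bounded away from $0$ on bounded subsets of $O$. By continuity, neither vanishes at a boundary point $x\neq0$ of $O$. As $O$ is a component of the open set $\{W_sW_t\ne0\}$, no such boundary point exists.

Thus, $O=\mathbb R^d\setminus\{0\}$. Being affine and homogeneous, $N$ is then a linear function that is positive on $\mathbb R^d\setminus\{0\}$, which is impossible. ∎

### A.2 Proofs of Section 5.2

Both nonexistence arguments use the next proposition.

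**Proposition 5.** *Suppose that Assumptions 1 and 2 hold. Let $\mathbf p\in\mathbb R^{M+\tilde M}$ satisfy $p_1=c_\varphi$ and $\langle\mathbf p,\mathbf Hf\rangle\le\mathrm{TV}_\varphi(f)$ for all $f$. Let $\mathbf z=\mathbf HP+t\mathbf e_1$, with $P\in\mathcal P$ and $t>0$. Then, every solution $f$ of the least-squares problem with $\mathbf y=\mathbf z+\lambda\mathbf p$ satisfies*
$$\mathbf Hf=\mathbf z,\qquad\mathrm{TV}_\varphi(f)=\langle\mathbf p,\mathbf Hf\rangle=c_\varphi t.$$

**Proof of Proposition 5.** The vector $\mathbf p$ is orthogonal to $\mathbf H\mathcal P$, so that $\langle\mathbf p,\mathbf z\rangle=c_\varphi t$. Up to an additive constant,
$$\mathcal J(f)=\tfrac12\|\mathbf z-\mathbf Hf\|_2^2+\lambda\big(\mathrm{TV}_\varphi(f)-\langle\mathbf p,\mathbf Hf\rangle\big).$$
Both terms are nonnegative. Proposition 1 gives a sequence with $\mathbf Hf_n=\mathbf z$ and $\mathrm{TV}_\varphi(f_n)\to c_\varphi t$, along which both tend to $0$. They must therefore vanish at a solution. ∎

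**Proof of Theorem 4.**

**Step 1.** We prove the claim about $\overline{\mathcal J}$. By Assumption 2, changes in small balls around the sites do not affect the $\nu_m$. The last claim of Proposition 1 then gives $\inf\mathcal J\le\overline{\mathcal J}(g)$ for all $g$.

Let $(f_n)$ be a minimizing sequence for $\mathcal J$. Both $\mathrm{TV}_\varphi(f_n)$ and $\mathbf Hf_n$ are bounded. By (3), there are $P_n\in\mathcal P$ such that $f_n-P_n$ is locally bounded in $L^\infty$ and in $W^{d-1,1}$. Thus, $\mathbf HP_n$ is bounded. Since $\mathcal P$ is finite-dimensional, we can write $P_n=P_n'+P_n''$, with $P_n'$ bounded and $\mathbf HP_n''=0$.

We replace $f_n$ by $f_n-P_n''$, which does not change $\mathcal J$. Along a subsequence, $f_n\to f$ in $W^{d-1,1}_{\rm loc}$ and $\mathbf Hf_n\to\mathbf Hf+(\mathbf a,\mathbf 0)$ for some $\mathbf a$. By (4),
$$\overline{\mathcal J}(f)\le E\big(\mathbf Hf+(\mathbf a,\mathbf 0)\big)+\lambda\big(\mathrm{TV}_\varphi(f)+c_\varphi\|\mathbf a\|_1\big)\le\inf\mathcal J.\tag{17}$$

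**Step 2.** We prove that Item 3 implies Item 1. Let $w$ be an optimal spike, and take $f$ and $\mathbf a$ from Step 1. For small $r$, the function
$$f^\star=f+\sum_ma_m\,w\big((\cdot-x_m)/r\big)$$
satisfies $\mathbf Hf^\star=\mathbf Hf+(\mathbf a,\mathbf 0)$ and $\mathrm{TV}_\varphi(f^\star)\le\mathrm{TV}_\varphi(f)+c_\varphi\|\mathbf a\|_1$. By (17), it is a solution. Item 1 plainly implies Item 2.

**Step 3.** We prove that Item 2 implies Item 3. After a translation and a dilation, $\overline B_1\subset\Omega$. Let $\sigma$ be a calibration. Choose $\chi\in C_c^\infty(B_1;[0,1])$ with $\{\chi=1\}=\overline B_{1/2}$, and set
$$x_1=0,\qquad\nu_1(f)=\int\langle\sigma,R_\chi f\rangle\,\mathrm dx,\qquad\mathbf p=(c_\varphi,-1).$$
Assumption 2 holds, and $\langle\mathbf p,\mathbf Hf\rangle=\mathcal B_\sigma(f,\chi)$. By (5), Proposition 5 applies with $P=0$ and $t=1$. A solution $f$ then has $f(0)=1$, $\nu_1(f)=0$, and
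$$c_\varphi=\mathrm{TV}_\varphi(f)=\mathcal B_\sigma(f,\chi)\le\int\chi\,\mathrm d\varphi(\mathrm D^df).$$
Thus, $\mathrm D^df$ is supported in $\overline B_{1/2}$. On the connected annulus $B_1\setminus\overline B_{1/2}$, $f$ equals some $Q\in\mathcal P$, so that $\nu_1(Q)=\nu_1(f)=0$. Since $\langle\mathbf p,\mathbf HQ\rangle=0$, we get $Q(0)=0$. The function $(f-Q)\mathbf 1_{B_1}$ is an optimal spike. ∎

### A.3 Proofs of Section 5.3

**Proof of Theorem 5.** We may assume that $x_1=0$ and $R=1$. With $s$ and $\gamma$ as in (10), define
$$G(f)=\int_\Omega\min(|x|,1)^s\,\mathrm d\varphi(\mathrm D^df).$$
Since $\mathrm D^df$ has no atom at $0$, $G(f)=0$ implies $\mathrm{TV}_\varphi(f)=0$.

**Step 1.** We show that, for small $h$ and all $f\in\mathrm{BV}^d(\Omega)$,
$$c_\varphi|f(0)|\le\mathrm{TV}_\varphi(f)-\frac\gamma2G(f)+\sum_{m\ge2}|f(x_m)|.\tag{18}$$
Fix $\chi\in C_c^\infty(B_{0.9};[0,1])$ with $\chi=1$ on $B_{0.6}$. Inequality (10), applied to $\chi f$, gives
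$$c_\varphi|f(0)|\le\mathrm{TV}_\varphi(f)-\gamma G(f)+\int\varphi(R_\chi f)\,\mathrm dx.\tag{19}$$

We bound the last term by the usual argument for functions with scattered zeros [14]. Consider a grid of open cubes of side $\ell<0.1/\sqrt d$. The cubes $Q$ that meet $\operatorname{supp}\nabla\chi$ lie in the annulus $\{1/2<|x|<1\}$.

Every $P\in\mathcal P$ satisfies $\|\nabla P\|_{L^\infty(Q)}\le C\ell^{-1}\|P\|_{L^\infty(Q)}$. If $h/\ell$ is small enough in terms of $d$, it follows that
$$\|P\|_{L^\infty(Q)}\le2\max_{x_m\in Q}|P(x_m)|.$$
We apply this to the polynomial given by (3), rescaled from the unit cube to $Q$. For $j<d$, we obtain
$$\|\mathrm D^jf\|_{L^1(Q)}\le C\ell^{d-j}\Big(\mathrm{TV}_\varphi(f;Q)+\max_{x_m\in Q}|f(x_m)|\Big).$$
Summation over the cubes yields
$$\int\varphi(R_\chi f)\,\mathrm dx\le C\ell\Big(2^sG(f)+\sum_{m\ge2}|f(x_m)|\Big),$$
where $C$ depends only on $\varphi$ and $\chi$. We choose $\ell$ with $C\ell2^s\le\gamma/2$, and then $h$. Now, (19) gives (18).

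**Step 2.** We prove Items 1 and 2. By (18), every interpolant $f$ of $\mathbf e_1$ has $\mathrm{TV}_\varphi(f)\ge c_\varphi+\frac\gamma2G(f)$. In particular, $\mathrm{TV}_\varphi(f)>0$, so that $G(f)>0$ and $\mathrm{TV}_\varphi(f)>c_\varphi$. By Proposition 1, the infimum over interpolants is $c_\varphi$. This proves Item 1.

Let $f$ solve the problem of Item 2, and set $\delta=\|\mathbf Hf-\mathbf e_1\|_1$. Comparison with interpolants gives
$$\delta+\lambda\mathrm{TV}_\varphi(f)\le\lambda c_\varphi.$$
Correcting the samples of $f$ as in Proposition 1 gives $\mathrm{TV}_\varphi(f)+c_\varphi\delta\ge c_\varphi$. Thus, $(1-\lambda c_\varphi)\delta\le0$. It follows that $\delta=0$ and $\mathrm{TV}_\varphi(f)\le c_\varphi$, which contradicts Item 1.

**Step 3.** We construct a family of dual vectors. The right-hand side of (18) is the sum of the seminorms $\mathrm{TV}_\varphi-\frac\gamma2G$ and $\sum_{m\ge2}|f(x_m)|$. By the Hahn–Banach theorem, $f\mapsto c_\varphi f(0)$ is a sum of two linear functionals, each dominated by one of these seminorms. The second functional is a combination of the evaluations at $x_2,\dots,x_M$. Hence, some $\mathbf p\in\mathbb R^M$ satisfies
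$$p_1=c_\varphi,\qquad\langle\mathbf p,\mathbf Hf\rangle\le\mathrm{TV}_\varphi(f)-\tfrac\gamma2G(f)\quad\text{for all }f.$$

Let $Z$ be the orthogonal complement of $\mathbf H\mathcal P+\mathbb R\mathbf e_1$ in $\mathbb R^M$. We apply (3) on a connected Lipschitz domain $U\Subset\Omega\setminus\{0\}$ that contains $x_2,\dots,x_M$. This gives $|\langle\mathbf q,\mathbf Hf\rangle|\le C\|\mathbf q\|_2\,G(f)$ for $\mathbf q\in Z$. Thus, there is $\epsilon>0$ such that
$$\langle\mathbf p+\mathbf q,\mathbf Hf\rangle\le\mathrm{TV}_\varphi(f)-\tfrac\gamma4G(f)\qquad\text{for all }\mathbf q\in Z,\ \|\mathbf q\|_2<\epsilon.\tag{20}$$

**Step 4.** We prove Item 3. Consider the set
$$Y=\big\{\lambda(\mathbf p+\mathbf q)+\mathbf HP+t\mathbf e_1:\ \mathbf q\in Z,\ \|\mathbf q\|_2<\epsilon,\ P\in\mathcal P,\ t>0\big\}.$$
It is nonempty and open, because the linear map $(\mathbf q,P,t)\mapsto\lambda\mathbf q+\mathbf HP+t\mathbf e_1$ is onto $\mathbb R^M$.

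Suppose that the least-squares problem has a solution $f$ for some $\mathbf y\in Y$. Proposition 5, applied with $\mathbf p+\mathbf q$, gives
$$\mathrm{TV}_\varphi(f)=\langle\mathbf p+\mathbf q,\mathbf Hf\rangle=c_\varphi t>0.$$
By (20), $G(f)=0$. Hence, $\mathrm{TV}_\varphi(f)=0$, which is a contradiction. ∎

## References

[1] L. Ambrosio, S. Aziznejad, C. Brena, M. Unser. Linear inverse problems with Hessian–Schatten total variation regularization. *Calc. Var. Partial Differential Equations* 63 (2024).

[2] L. Ambrosio, C. Brena, S. Conti. Functions with bounded Hessian–Schatten variation: density, variational, and extremality properties. *Arch. Ration. Mech. Anal.* 247 (2023).

[3] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

[4] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.* 7 (1938).

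[5] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.* 29 (2019).

[6] K. Bredies, M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. Partial Differential Equations* 59 (2020).

[7] H. Brezis, E. H. Lieb. Sobolev inequalities with remainder terms. *J. Funct. Anal.* 62 (1985).

[8] F. Demengel. Fonctions à hessien borné. *Ann. Inst. Fourier* 34 (1984).

[9] V. Dobrev, J.-L. Guermond, B. Popov. Surface reconstruction and image enhancement via $L^1$-minimization. *SIAM J. Sci. Comput.* 32 (2010).

[10] V. Guillemet, M. Unser. Sampling in BV-type spaces. arXiv:2511.13196 (2025).

[11] R. Koenker, I. Mizera. Penalized triograms: total variation regularization for bivariate smoothing. *J. R. Stat. Soc. Ser. B* 66 (2004).

[12] S. Lefkimmiatis, J. P. Ward, M. Unser. Hessian Schatten-norm regularization for linear inverse problems. *IEEE Trans. Image Process.* 22 (2013).

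[13] P.-L. Lions. The concentration-compactness principle in the calculus of variations. The limit case, Part 1. *Rev. Mat. Iberoam.* 1 (1985).

[14] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74 (2005).

[15] A. C. Ponce, J. Van Schaftingen. The continuity of functions with $N$-th derivative measure. *Houston J. Math.* 33 (2007).

[16] I. Shafrir. The best constant in the embedding of $W^{N,1}(\mathbb R^N)$ into $L^\infty(\mathbb R^N)$. *Potential Anal.* 50 (2019).

[17] M. Unser, J. Fageot, J. P. Ward. Splines are universal solutions of linear inverse problems with generalized TV regularization. *SIAM Rev.* 59 (2017).
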